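# Predicting momentum optimally under error-feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction and error-feedback both reduce the communication needed by distributed momentum-SGD, but they interfere with each other. Adikari and Draper observed that the standard linear predictor can diverge under error-feedback, and designed a replacement specific to the Top-$K$ quantizer. We ask which predictor is best when the quantizer is known only to be a $\delta$-compressor, and we answer exactly. For momentum parameter $\beta$ and white gradient noise of unit variance, the smallest worst-case mean squared error is

$$
\frac{1-\delta}{\delta}\left(\frac{(1-\beta)\,[\delta+(1-\delta)(1+\beta)^2]}{1-(1-\delta)\beta^2}\right)^2 .
$$

The minimum is over all deterministic predictors, including nonlinear ones with unlimited memory. It is attained by changing one coefficient of the standard predictor. Under heavy compression the optimal coefficient is negative. For general linear filters of the gradient, we show that a linear predictor remains optimal and that the minimax error is the value of a semidefinite program. We also find when the standard predictor fails with Top-$K$. For $\beta\ge0.82$ and dimension $d$, it is stable if and only if $d/K<2+\log(1/\beta)/\log(1+\beta)$.

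## I. Introduction

Workers that train a large model together can spend more time exchanging updates than computing them. Two techniques from signal compression address this cost. Error-feedback stores what the quantizer discards and adds it to the next update. Predictive coding subtracts from each update the part that the receiver can anticipate. The second technique suits momentum-SGD, whose updates change slowly.

Adikari and Draper [1] placed both techniques in one system. Without error-feedback, they obtained large savings from the predictor $P_{\rm Lin}$ of differential pulse code modulation (DPCM). With error-feedback, the same predictor made the quantization error grow without bound in their experiments. They therefore designed a nonlinear predictor, Est-$K$, for use with Top-$K$. They left other quantizers to future work, and expected more elaborate predictors to do better.

This raises the question of how much prediction can achieve in such a system. The usual guarantee on a quantizer bounds the size of its error and says nothing about its direction. The error may therefore be correlated with the momentum that the predictor is trying to learn. We determine exactly what prediction can achieve under this guarantee.

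### A. Related work

Error-feedback was introduced to distributed training in [2] and analyzed for $\delta$-compressors in [3]–[5]. Without momentum, gradient noise of variance $\sigma^2$ contributes $\mathcal O(\sigma^2/\delta)$ to the mean squared error [5]. Momentum is treated in [6], and in [7] for a different form of error-feedback. Other predictive coders for learning appear in [8], [9].

The closest algorithm is EControl [10], which combines error-feedback with a running estimate of the gradient. Its authors also observed instability. They removed it by scaling down the stored error at the quantizer input, which changes the architecture of [1]. The recent error bounds of [11] concern another architecture, in which the compressed momentum replaces the momentum state and the stored error decays. Tight rates for particular error-feedback methods are obtained in [12], and communication lower bounds in [13]. None of these works determines the best predictor.

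In remote estimation, optimal tracking at a fixed bit rate is understood for first-order autoregressive sources [14], [15]. There the designer chooses the quantizer. Kalman filtering with random erasures is studied in [16], and linear estimation with logarithmically quantized innovations in [17]. Our converse borrows from [18] the idea of realizing a prescribed sequence of error covariances by Gaussian channels. In [18] the channel is chosen to minimize a rate. Here it is chosen against the predictor, and must then be converted into a deterministic memoryless quantizer.

### B. Contributions

First, we solve the minimax prediction problem. Theorem 1 does so for general linear filters of the gradient. Theorem 2 gives the solution for momentum in closed form. The optimal predictor stores one vector and works with every $\delta$-compressor. To our knowledge, this is the first exact optimality result for this system, and the first lower bound for it that covers nonlinear predictors.

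Table I evaluates our formulas at the momentum parameter used in most experiments of [1]. The worst-case benefit of prediction vanishes near $\delta=2(1-\beta)$ and grows on both sides of this value.

**Table I.** Exact worst-case mean squared error for $\beta=0.99$ and unit gradient noise, rounded.

| $\delta$ | No prediction | $P_{\rm Lin}$ | Optimal predictor | Optimal gain $\alpha^*$ |
|---|---|---|---|---|
| $10^{-4}$ | $1.97\times10^6$ | $\infty$ | $3.92\times10^4$ | $-0.0050$ |
| $10^{-3}$ | $1.97\times10^4$ | $\infty$ | $3.59\times10^3$ | $-0.0048$ |
| $0.0195$ | $50.3$ | $\infty$ | $50.3$ | $0$ |
| $0.1$ | $1.68$ | $\infty$ | $0.869$ | $0.0224$ |
| $0.5$ | $0.0289$ | $\infty$ | $0.00237$ | $0.198$ |

Second, we find the stability threshold of $P_{\rm Lin}$ with Top-$K$ (Theorem 3). For $\beta\ge0.82$ the threshold is exact for every finite $d$ and $K$. At $\beta=0.99$, stability requires sending about $49.6\%$ of the components.

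As an application, Corollary 2 gives a convergence guarantee for momentum-SGD with the optimal predictor.

### C. Outline

Sec. II defines the system and the minimax problem. Sec. III treats arbitrary $\delta$-compressors, and Sec. IV treats Top-$K$. Sec. V contains the convergence analysis, and Sec. VI concludes. Proofs are in the appendices.

### D. Notation

We write $y[k]$ for the $k$th entry of a vector or the $k$th row of a matrix. The Euclidean norm is $\|\cdot\|$ and the semidefinite order is $\preceq$. For a random sequence,

$$
\|y\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|y_t\|^2 .
$$

Throughout, $\beta,\delta\in(0,1)$, $a=1-\beta$ and $\rho=\sqrt{1-\delta}$. Symbols introduced in an appendix are local to it.

## II. System model

### A. Worker-side and master-side operations

We use the system of [1] with error-feedback and a constant step size. In iteration $t\ge0$ a worker obtains a gradient $g_t\in\mathbb R^d$ and computes

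$$
\begin{aligned}
v_t&=\beta v_{t-1}+(1-\beta)g_t, & u_t&=v_t+e_{t-1}-\hat r_t,\\
\tilde u_t&=Q(u_t), & e_t&=u_t-\tilde u_t,
\end{aligned}\tag{1}
$$

starting from $v_{-1}=e_{-1}=0$. It sends $\tilde u_t$ to the master, which uses the update $\tilde r_t=\hat r_t+\tilde u_t$.

A *predictor* $P$ specifies, for each $d$ and $t$, the prediction $\hat r_t$ as a Borel function of $\tilde u_0,\dots,\tilde u_{t-1}$. This definition includes Est-$K$. It also includes the family

$$
P_\alpha:\qquad \hat r_0=0,\qquad \hat r_{t+1}=\beta(\hat r_t+\alpha\tilde u_t).\tag{2}
$$

Here $P_0$ makes no prediction, and $P_1=P_{\rm Lin}$. Recursions of this form are known in forecasting as damped-trend smoothing [19].

Define the cumulative updates $x_t=\sum_{s\le t}v_s$ and $\tilde x_t=\sum_{s\le t}\tilde r_s$, and let $\hat x_t=\tilde x_{t-1}+\hat r_t$. Then (1) gives

$$
u_t=x_t-\hat x_t,\qquad \tilde x_t=\hat x_t+\tilde u_t,\qquad e_t=x_t-\tilde x_t.\tag{3}
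$$

Choosing a predictor thus amounts to choosing an estimate $\hat x_t$ of $x_t$ from the past messages.

### B. Worst-case distortion

A *$\delta$-compressor* is a Borel map $Q:\mathbb R^d\to\mathbb R^d$ with $\|u-Q(u)\|^2\le(1-\delta)\|u\|^2$ for all $u$. Top-$K$ and Scaled-sign are examples. Our upper bounds in Secs. III and V use only the weaker property

$$
\mathbb E\|e_t\|^2\le(1-\delta)\,\mathbb E\|u_t\|^2.\tag{4}
$$

They therefore also hold for randomized quantizers and quantizers with memory that satisfy (4).

Let $\mathcal F_t$ contain all randomness up to the end of iteration $t$. We call the gradients *white* if $\mathbb E[g_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E\|g_t\|^2\le1$. Up to scaling, this includes the Gaussian model used in [1] to motivate Est-$K$. The *worst-case distortion* of $P$ is

$$
D(P)=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2,
$$

where the supremum is over $d$, $T$, all $\delta$-compressors and all white gradients.

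## III. Systems with an arbitrary $\delta$-compressor

### A. Linear prediction is minimax

We first allow $x_t$ to be the output of a general filter,

$$
z_t=Az_{t-1}+b\,g_t^\top\in\mathbb R^{\ell\times d},\qquad z_{-1}=0,\qquad x_t=z_t[1].\tag{5}
$$

We assume that $b[1]\neq0$ and that $b,Ab,\dots,A^{\ell-1}b$ span $\mathbb R^\ell$. The quantization loop is still (3). Momentum is the case in which $z_t$ has rows $x_t$ and $v_t$, with

$$
A=\begin{pmatrix}1&\beta\\0&\beta\end{pmatrix},\qquad b=a\begin{pmatrix}1\\1\end{pmatrix}.\tag{6}
$$

Write $Y(X)=AXA^\top+bb^\top$, and define

$$
D^*=\sup\big\{X_{11}:\ 0\preceq X\preceq Y(X),\ \ X_{11}\le(1-\delta)\,Y(X)_{11}\big\}.\tag{7}
$$

One can read $Y(X)$ and $X$ as the master's error covariances before and after it receives a message.

**Theorem 1.** *For the filter (5), every predictor satisfies $D(P)\ge D^*$. If $D^*<\infty$, there is a vector $h\in\mathbb R^\ell$ with $h[1]=1$ such that the linear predictor*

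$$
\hat z_t=A\tilde z_{t-1},\qquad \hat x_t=\hat z_t[1],\qquad \tilde z_t=\hat z_t+h\,\tilde u_t^\top,\qquad \tilde z_{-1}=0,\tag{8}
$$

*satisfies $D(P)=D^*$.*

### B. Designing the predictor for momentum

Let $Z=\delta+(1-\delta)(1+\beta)^2$.

**Theorem 2.** *For the system (1),*

$$
\min_P D(P)=D^*=\frac{1-\delta}{\delta}\left(\frac{(1-\beta)Z}{1-(1-\delta)\beta^2}\right)^2 .\tag{9}
$$

*The minimum is attained by the predictor (2) with gain*

$$
\alpha^*=\frac{\delta-(1-\delta)(1-\beta^2)}{Z}.\tag{10}
$$

*For arbitrary square-integrable gradients, write $\nabla_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $\zeta_t=g_t-\nabla_t$. Under (4), this predictor satisfies, for every $T$,*

$$
\|e\|_T\le\sqrt{D^*}\left(\|\zeta\|_T+\frac{8}{\sqrt\delta}\,\|\nabla\|_T\right).\tag{11}
$$

*Moreover, $D^*\le\min\{4/\delta,\ 16(1-\beta)^2/\delta^3\}$.*

The gain $\alpha^*$ approaches the DPCM value $1$ only as $\delta\to1$. It is negative when

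$$
\delta<\delta_0:=\frac{1-\beta^2}{2-\beta^2}.
$$

At $\delta=\delta_0$ we have $\alpha^*=0$, so no predictor improves on plain error-feedback.

The negative sign has an informal explanation. Without prediction, a quantizer can keep turning its error to point along the momentum, so that the two add coherently. Under $P_\alpha$, the newest error returns to the quantizer input with weight $1+\alpha\beta$. A negative gain brings this weight below one and damps errors that change direction quickly.

### C. Comparisons

**Corollary 1.** *The distortion $D(P_{\rm Lin})$ is finite if and only if $(1+2\beta)\rho<1$. Without prediction,*

$$
D(P_0)=\frac{1-\beta}{1+\beta}\left(\frac{\rho^2\beta+\rho\sqrt{\rho^2\beta^2+\delta}}{\delta}\right)^2.\tag{12}
$$

*Consequently, as $\delta\to0$ and $a=1-\beta\to0$ at any relative rate,*

$$
\frac{D(P_0)}{D^*}\sim\frac{(\delta+2a)^2}{8a\delta}.
$$

The worst-case benefit of prediction is therefore unbounded both for $\delta\gg1-\beta$ and for $\delta\ll1-\beta$.

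## IV. Systems with Top-$K$ and linear prediction

A particular quantizer may tolerate $P_{\rm Lin}$ better than the worst one does. We now consider Top-$K$, which selects the $K$ components of $u_t$ of largest magnitude, with ties broken arbitrarily. With $P_{\rm Lin}$ and $e_{-2}=0$, the system (1) becomes

$$
u_t=(1+\beta)e_{t-1}-\beta e_{t-2}+a g_t,\qquad
e_t[k]=\begin{cases}0,&k\text{ selected},\\u_t[k],&\text{otherwise}.\end{cases}\tag{13}
$$

### A. An illustrative example

Suppose that the gradients are zero and that component $k$ is selected at time $t$. Let $s_m=\beta+\dots+\beta^m$, with $s_0=0$. Up to and including the next selection of $k$, (13) gives

$$
u_{t+m}[k]=-s_m\,e_{t-1}[k],\qquad m\ge1.\tag{14}
$$

The predictor mistakes the release of stored error for a change in momentum, and extrapolates it. If the next selection comes $m$ iterations later, the error held just before selection has been multiplied by $-s_{m-1}$.

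For $\beta=0.99$, a gap of two iterations multiplies the magnitude by $0.99$, and a gap of three multiplies it by $1.97$. If the selections are shared equally, the average gap is $d/K$. This suggests a threshold slightly above $d/K=2$.

### B. The stability threshold

Define a continuous function $\phi$ on $[1,\infty)$ by $\phi(m)=\log s_{m-1}$ at integers $m\ge2$, taking it linear on $[1,3]$ and between consecutive integers. For $\beta>1/2$, let $N_\beta>2$ be its unique zero. For $\beta\le1/2$, let $N_\beta=\infty$. When $\beta+\beta^2\ge1$,

$$
N_\beta=2+\frac{\log(1/\beta)}{\log(1+\beta)}.
$$

**Theorem 3.** *Consider (13) with $1\le K<d$.*

*(i) If $d/K<N_\beta$, there are $C<\infty$ and $\vartheta\in(0,1)$, depending only on $\beta$ and $d/K$, such that every gradient sequence satisfies*

$$
\|e_t\|_\infty\le C\sum_{s=0}^t\vartheta^{\,t-s}\|g_s\|_\infty\qquad\text{for all }t.
$$

*(ii) Suppose that $d/K\ge\lceil N_\beta\rceil$, or that $\beta\ge0.82$ and $d/K\ge N_\beta$. Then some bounded gradient sequence makes $e_t$ unbounded.*

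*(iii) Suppose, in addition to the hypothesis of (ii), that $KN_\beta$ is not an integer. Then two nonzero gradients suffice for exponential growth. For independent standard Gaussian gradients, $\|e_t\|+\|e_{t-1}\|\to\infty$ almost surely.*

Thus $d/K<N_\beta$ is necessary and sufficient for stability when $\beta\ge0.82$, when $\beta\le1/2$, and, for every $\beta$, when $K$ divides $d$. The critical fraction $K/d$ is about $0.462$ for $\beta=0.9$ and $0.496$ for $\beta=0.99$. The error-feedback experiments tabulated in [1] use $K/d\approx10^{-4}$.

## V. Convergence analysis

Suppose that $n$ workers each run (1) with $P_{\alpha^*}$ and a quantizer satisfying (4). The parameter vector is updated by

$$
w_{t+1}=w_t-\frac\eta n\sum_{i=1}^n\tilde r^{\,i}_t .
$$

Let $f$ have $L$-Lipschitz gradients and infimum $f^*>-\infty$. Given the past, let the workers' gradients be independent, with mean $\nabla f(w_t)$ and variance at most $\sigma^2$.

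**Corollary 2.** *If $L\eta\le\min\{\delta/64,\ (1-\beta)/8\}$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{4(f(w_0)-f^*)}{\eta T}+\frac{3L\eta\sigma^2}{n}+8L^2\eta^2\sigma^2D^* .
$$

With $1-\beta=8L\eta$, the last term is $\mathcal O(L^4\eta^4\sigma^2/\delta^3)$. For $\eta\propto T^{-1/2}$ it decays as $T^{-2}$. The analysis in [1] sets $\beta=0$ and assumes a bound on the distortion, whereas here that bound follows from Theorem 2. We do not claim optimal iteration complexity among all compressed methods; see [13] for that problem.

## VI. Conclusions and future work

Prediction can be combined with error-feedback for every $\delta$-compressor. In the worst case over this class, the recursion (2) with gain (10) is optimal, so neither nonlinearity nor additional memory helps. With Top-$K$ and practical values of $\beta$, the DPCM predictor is stable only if nearly half of the components are sent.

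Two questions remain. The quantizers in our converse are high-dimensional and constructed for the proof, so a predictor tailored to one quantizer, such as Est-$K$, may do better than (9) on that quantizer. Also, Theorem 3 does not settle the range $N_\beta\le d/K<\lceil N_\beta\rceil$ when $1/2<\beta<0.82$.

## Appendix A. Proof of Theorem 1

### A. Achievability

We use Slater's theorem: a strictly feasible semidefinite program with finite value has an attained dual optimum of the same value [20, Sec. 5.9].

For small $\theta\in(0,\rho^2)$, the series $X=\sum_{j\ge0}\theta^{j+1}A^jbb^\top(A^j)^\top$ converges. Its sum is positive definite and satisfies $X=\theta Y(X)$. Hence (7) is strictly feasible. There are therefore $R\succeq0$ and $\tau\ge0$ such that, for all $X\succeq0$,

$$
X_{11}+\operatorname{tr}R\,(Y(X)-X)+\tau\big(\rho^2Y(X)_{11}-X_{11}\big)\le D^*.
$$

Put $\Phi(X)=\operatorname{tr}RX+\tau X_{11}$. By scaling and continuity, for every $\pi\ge0$ and $Y=AXA^\top+\pi bb^\top$,

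$$
\operatorname{tr}RY+\tau\rho^2Y_{11}\le\Phi(X)-X_{11}+\pi D^*.\tag{15}
$$

Let $h$ minimize $h^\top Rh$ subject to $h[1]=1$, and let $r\ge0$ be the minimum. It is attained because the objective is a nonnegative quadratic on an affine space. Let $R'$ be $R$ with $r$ subtracted from its $(1,1)$ entry. Then $R'\succeq0$ and $h^\top R'h=0$, so $R'h=0$.

Run (8) with this $h$. Since $h[1]=1$, we have $\tilde z_t[1]=\tilde x_t$. Define

$$
X_t=\mathbb E(z_t-\tilde z_t)(z_t-\tilde z_t)^\top,\qquad Y_t=\mathbb E(z_t-\hat z_t)(z_t-\hat z_t)^\top .
$$

Whiteness gives $Y_t=AX_{t-1}A^\top+\pi_tbb^\top$, where $\pi_t=\mathbb E\|g_t\|^2$. Since $R'h=0$, we have $\operatorname{tr}R'X_t=\operatorname{tr}R'Y_t$. By (4), $(X_t)_{11}\le\rho^2(Y_t)_{11}$. Combining these facts with (15),

$$
\Phi(X_t)\le\operatorname{tr}RY_t+\tau\rho^2(Y_t)_{11}\le\Phi(X_{t-1})-\mathbb E\|e_{t-1}\|^2+\pi_tD^*.
$$

We may set $g_T=0$ without changing $e_0,\dots,e_{T-1}$. Summing over $t=0,\dots,T$ gives $\|e\|_T^2\le TD^*$.

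### B. Converse

Fix a predictor $P$ and a matrix $X$ feasible in (7). We show that $D(P)\ge X_{11}$.

*Step 1: reaching $X$ from zero.* Call a pair $(U,U')$ of positive semidefinite matrices *admissible* if $U'\preceq Y(U)$ and $U'_{11}\le\rho^2Y(U)_{11}$. The admissible pairs form a convex set containing $(X,X)$.

Let $U_{-1}=0$ and $U_j=\rho^2Y(U_{j-1})$ for $0\le j\le\ell-2$. Then

$$
Y(U_{\ell-2})=\sum_{j<\ell}\rho^{2j}A^jbb^\top(A^j)^\top\succ0 .
$$

Choose $\epsilon\in(0,1)$ with $U_{\ell-1}:=\epsilon X\preceq\rho^2Y(U_{\ell-2})$. All pairs $(U_{j-1},U_j)$ are admissible. Put $\theta_i=(1-\epsilon)^i$, $W_{-1}=0$, and

$$
W_{i\ell+j}=(1-\theta_i)X+\theta_iU_j\qquad(i\ge0,\ 0\le j<\ell).
$$

Then $W_{i\ell-1}=(1-\theta_i)X$. By convexity, every pair $(W_{t-1},W_t)$ is admissible. Also $W_t\to X$.

Fix $\pi\in(0,1)$. From now on, set $X_t=\pi^2W_t$ and $Y_t=AX_{t-1}A^\top+\pi bb^\top$. Since $b[1]\ne0$,

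$$
0\preceq X_t\preceq Y_t,\qquad (X_t)_{11}<\rho^2(Y_t)_{11}.\tag{16}
$$

*Step 2: hiding the error from the predictor.* Fix $T$, and let the $g_t$ be independent $\mathcal N(0,\pi I/d)$ vectors. Starting from $E_{-1}=0$, define the $\ell\times d$ matrices

$$
F_t=AE_{t-1}+bg_t^\top,\qquad E_t=X_tY_t^\dagger F_t+N_t,\qquad O_t=F_t-E_t.
$$

Here $\dagger$ is the pseudoinverse. The columns of $N_t$ are fresh independent centered Gaussian vectors with covariance $(X_t-X_tY_t^\dagger X_t)/d$, which is positive semidefinite by (16).

By induction, the columns of $F_t$ and $E_t$ have covariances $Y_t/d$ and $X_t/d$, and cross-covariance $X_t/d$. Hence $E_t$ and $O_t$ are uncorrelated. All these variables are jointly Gaussian, so the same induction shows that $F_t$ is independent of $O_0,\dots,O_{t-1}$, and that $E_t$ is independent of $O_0,\dots,O_t$.

Moreover, $z_t-E_t=A(z_{t-1}-E_{t-1})+O_t$ is a function of $O_0,\dots,O_t$. Give the predictor the messages

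$$
\tilde u_t=(z_t-E_t)[1]-\hat x_t .
$$

Then $\hat x_t$ is a function of $O_0,\dots,O_{t-1}$. By (3),

$$
e_t=E_t[1],\qquad u_t=F_t[1]+y_t,
$$

where $y_t$ is a function of $O_0,\dots,O_{t-1}$ and so is independent of $F_t$.

Projecting orthogonally to $y_t$ removes from $\|F_t[1]\|^2$ a term of mean at most $(Y_t)_{11}/d$. What remains is at most $\|u_t\|^2$. By the law of large numbers and (16), the following holds for all $t<T$ with probability tending to one as $d\to\infty$:

$$
\|g_t\|\le1,\qquad \pi(X_t)_{11}\le\|e_t\|^2\le\rho^2\|u_t\|^2.\tag{17}
$$

*Step 3: a deterministic memoryless quantizer.* For each sign string $s$ of length less than $T$, draw an independent vector $\xi_s\sim\mathcal N(0,\pi I/d)$. For each $\omega\in\{\pm1\}^T$, run Step 2 with

$$
g_t=\omega_t\,\xi_{(\omega_0,\dots,\omega_{t-1})},
$$

using the same matrices $N_t$ in all runs. Each run has the distribution considered in Step 2. For large $d$, a union bound shows that (17) holds in all $2^T$ runs with positive probability.

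The pair $(u_t,\tilde u_t)$ depends on $\omega$ only through the node $(s,\omega_t)$, where $s=(\omega_0,\dots,\omega_{t-1})$. At this node, $u_t$ equals $\omega_t b[1]\xi_s$ plus a function of the matrices $N_j$ and of the vectors $\xi_{s'}$ with $s'$ a proper prefix of $s$.

It follows that distinct nodes almost surely have distinct inputs. The inputs at $(s,+)$ and $(s,-)$ differ by $2b[1]\xi_s$. If $s'\ne s$ is no longer than $s$, the input at $(s',\pm)$ does not depend on $\xi_s$, while the input at $(s,\pm)$ has a density given all variables other than $\xi_s$.

Fix a realization of the $\xi_s$ and $N_t$ for which the inputs are distinct and (17) holds in all runs. Define $Q(u_t)=\tilde u_t$ at these finitely many inputs, and $Q(u)=u$ elsewhere. By (17), $Q$ is a $\delta$-compressor.

Now draw $\omega$ uniformly. The resulting gradients are white, and the system with $P$ and $Q$ reproduces the constructed run. Hence

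$$
D(P)\ge\frac{\pi^3}{T}\sum_{t<T}(W_t)_{11}.
$$

Letting $T\to\infty$ and $\pi\to1$ completes the proof. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### A. Parameters

Let $D$ denote the right side of (9), and write $\alpha=\alpha^*$. Define

$$
c=1-\frac{2\delta}{Z}\in(-1,1),\qquad \lambda=\beta(1-\alpha),\qquad q=1+\beta(1-c).
$$

Substitution gives

$$
\frac{1-c}{1+c}=\frac{\delta}{\rho^2(1+\beta)^2},\qquad
1-\alpha=\frac{1+c}{1+\beta},\qquad
1-\lambda=\frac{1-\beta c}{1+\beta}=\frac{1-\rho^2\beta^2}{Z}.
$$

In particular, $0<\lambda<1$, $\lambda-\alpha=c$, and

$$
D=\frac{\rho^2a^2}{\delta(1-\lambda)^2}=\frac{(1+c)\,a^2}{(1-c)(1-\beta c)^2}.\tag{18}
$$

We will use the two identities

$$
(1-c^2)D=\frac{a^2(1-\alpha)^2}{(1-\lambda)^2},\qquad D=\rho^2(q^2D+a^2).\tag{19}
$$

The first follows directly from (18). For the second, expand to obtain

$$
(1+c)q^2+(1-c)(1-\beta c)^2=(1+c)+(1-c)(1+\beta)^2 .
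$$

Dividing by $1+c$ gives $q^2+a^2/D=1+\delta/\rho^2=1/\rho^2$.

Since $1-\lambda\ge a/2$, (18) gives $D\le4/\delta$. Since $Z\le4$ and $1-\rho^2\beta^2\ge\delta$, we also have $D\le16a^2/\delta^3$.

### B. Lower bound

The matrices in (6) satisfy the assumptions of Theorem 1. Let $p=\sqrt D\,(1,\,1-c)^\top$. By (18),

$$
p=c\,Ap+\sqrt{1-c^2}\;b .
$$

The Cauchy–Schwarz inequality now gives $pp^\top\preceq App^\top A^\top+bb^\top$. Also $(Ap)[1]=q\sqrt D$, so by (19) the last constraint of (7) holds with equality for $X=pp^\top$. Theorem 1 yields $D(P)\ge D^*\ge D$ for every $P$.

### C. Upper bound

For $P_\alpha$, define $m_t=(v_t-\hat r_t-\alpha u_t)/(1-\lambda)$, with $m_{-1}=0$. From (1) and (2),

$$
v_t-\hat r_t=\beta(1-\lambda)m_{t-1}+\alpha\beta e_{t-1}+ag_t .
$$

Therefore

$$
\begin{aligned}
u_t&=(1+\alpha\beta)e_{t-1}+\beta(1-\lambda)m_{t-1}+ag_t,\\
m_t&=\lambda m_{t-1}-\alpha e_{t-1}+\frac{a(1-\alpha)}{1-\lambda}\,g_t .
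\end{aligned}\tag{20}
$$

Set

$$
\kappa=\frac{\rho^2\beta q(1-\lambda)}{1-c\lambda},\qquad \mu=1-\rho^2q^2+\kappa(1-c^2).
$$

We claim that all vectors $e,m$ satisfy

$$
\rho^2\|(1+\alpha\beta)e+\beta(1-\lambda)m\|^2+\kappa\|\lambda m-\alpha e\|^2-\kappa\|m\|^2\le(1-\mu)\|e\|^2.\tag{21}
$$

Write $m=e+y$. The left side becomes

$$
\rho^2\|qe+\beta(1-\lambda)y\|^2+\kappa\|ce+\lambda y\|^2-\kappa\|e+y\|^2 .
$$

The coefficient of $\|e\|^2$ is $1-\mu$. The coefficient of $\langle e,y\rangle$ is zero by the choice of $\kappa$. The coefficient of $\|y\|^2$ is $\rho^2\beta^2(1-\lambda)^2-\kappa(1-\lambda^2)$, which is nonpositive because $\kappa\ge\rho^2\beta(1-\lambda)/(1+\lambda)$. This proves (21). Taking $m=0$ shows that $\mu\le1$.

Next we bound $\mu$ from below. We have

$$
\lambda(1-c)\le\frac{2\beta(1-c)}{1+\beta}\le2(1-\lambda).
$$

Hence $1-c\lambda\le3(1-\lambda)$, and so $\kappa\ge\rho^2\beta/3$. Also $\rho^2(1-c^2)=\delta\lambda^2/\beta^2$, while (18) and (19) give $1-\rho^2q^2=\delta(1-\lambda)^2$. Thus

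$$
\mu\ge\delta\big((1-\lambda)^2+\lambda^2/3\big)\ge\delta/4.\tag{22}
$$

Regard (20) as a linear system with inputs $e$ and $g$. Let $(u^\circ,m^\circ)$ be its response when the actual errors $e$ are kept and $g$ is replaced by $\zeta$. Then $u_t-u_t^\circ=a\sum_{s\le t}\lambda^{t-s}\nabla_s$. By the triangle inequality and (18),

$$
\rho\|u-u^\circ\|_T\le\frac{\rho a}{1-\lambda}\|\nabla\|_T=\sqrt{\delta D}\,\|\nabla\|_T .
$$

The noise $\zeta_t$ is uncorrelated with $e_{t-1}$ and $m^\circ_{t-1}$. By (19), its coefficient in $\rho^2\mathbb E\|u^\circ_t\|^2+\kappa\mathbb E\|m_t^\circ\|^2$ is $\rho^2a^2+\kappa(1-c^2)D=\mu D$. So (21) gives

$$
\rho^2\mathbb E\|u_t^\circ\|^2+\kappa\mathbb E\|m^\circ_t\|^2\le\kappa\mathbb E\|m^\circ_{t-1}\|^2+(1-\mu)\mathbb E\|e_{t-1}\|^2+\mu D\,\mathbb E\|\zeta_t\|^2 .
$$

Put $E=\|e\|_T$ and $N=\sqrt D\,\|\zeta\|_T$, both of which are finite. Summing over $t<T$ and using (4),

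$$
E\le\rho\|u\|_T\le\sqrt{(1-\mu)E^2+\mu N^2}+\sqrt{\delta D}\,\|\nabla\|_T .
$$

If $E>N$, the first square root is at most $E-\mu(E^2-N^2)/(2E)\le E-\mu(E-N)/2$. In all cases, therefore,

$$
E\le N+\frac2\mu\sqrt{\delta D}\,\|\nabla\|_T .
$$

For white gradients this gives $D(P_\alpha)\le D$, so $D=D^*$. Together with (22), it also gives (11). ∎

### D. Proof of Corollary 1

The first equation of (13) holds for $P_{\rm Lin}$ with any quantizer. It gives $\|e\|_T\le\rho(1+2\beta)\|e\|_T+\|g\|_T$, so the distortion is finite if $\rho(1+2\beta)<1$.

Otherwise, take $d=1$ and $Q(u)=(1+\rho)u$. Then

$$
e_t+\rho(1+\beta)e_{t-1}-\rho\beta e_{t-2}=-\rho ag_t .
$$

The characteristic polynomial is nonpositive at $-1$, so it has a root at most $-1$. The impulse response is not square-summable, and independent uniform signs $g_t$ give $\mathbb E e_t^2\to\infty$.

For $P_0$, we have $u_t=e_{t-1}+\beta v_{t-1}+ag_t$ and $\mathbb E\|v_t\|^2\le V:=a/(1+\beta)$. Hence $y_t=(\mathbb E\|e_t\|^2)^{1/2}$ satisfies

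$$
y_t\le F(y_{t-1}),\qquad F(y)=\rho\sqrt{(y+\beta\sqrt V)^2+a^2}.
$$

On $[0,\infty)$ the map $F$ is an increasing contraction. The square of its fixed point is the right side of (12). This proves the upper bound.

For equality, take $d=T$, and let $g_t$ be the $(t+1)$th basis vector times an independent uniform sign. Choose $e_t=\rho\|u_t\|\,v_t/\|v_t\|$. The input $u_t$ is a positive combination of $g_0,\dots,g_t$, so it determines $t$ and all signs so far. This rule, extended by the identity map, therefore defines a $\delta$-compressor. It gives

$$
\|e_t\|=\rho\sqrt{(\|e_{t-1}\|+\beta\|v_{t-1}\|)^2+a^2}.
$$

Since $\|v_t\|^2\to V$, the norm $\|e_t\|$ tends to the fixed point of $F$. Letting $T\to\infty$ proves (12).

Finally, $D(P_0)\sim2a/\delta^2$ and $D^*\sim16a^2/(\delta(\delta+2a)^2)$, which gives the ratio. ∎

## Appendix C. Proof of Theorem 3

For integers $m\ge2$, let $\Delta_m=\phi(m+1)-\phi(m)$. Then

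$$
\Delta_m=\log\Big(1+\frac{\beta^m}{s_{m-1}}\Big),\qquad \Delta_{m+1}=\log\Big(1+\frac{\beta^m}{1+s_{m-1}}\Big).
$$

So $\phi$ is increasing and concave, and $s_{m-1}\le\exp\phi(m)$ for all integers $m\ge1$. If $\beta>1/2$, then $1+1/s_{m-1}<3$, and hence

$$
\Delta_m<3\Delta_{m+1}.\tag{23}
$$

Let $M_t=\max\{\|e_t\|_\infty,\|e_{t-1}\|_\infty\}$. By (13), $M_t\le3M_{t-1}+\|g_t\|_\infty$.

### A. Stability

We find an integer $W$, depending only on $\beta$ and $d/K$, with the following property. From any state at time $0$, there is a time $t\in\{1,\dots,W\}$ such that

$$
M_{t+1}\le\tfrac12M_0+3^{W+1}G,\qquad G=\max_{1\le s\le t+1}\|g_s\|_\infty .\tag{24}
$$

*A frequently selected component becomes small.* Some component $k$ is selected $J\ge WK/d$ times in $\{1,\dots,W\}$, say at $t_1<\dots<t_J$. Take $t=t_J$. With these selection times held fixed, the recursion for component $k$ is linear. Up to time $t$, the gradients contribute at most $3^WG$ to it.

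Consider the contribution of the initial state. Before $t_1$, its increments decay by the factor $\beta$, so it is at most $2M_0/a$. By (14) and Jensen's inequality, its contribution to $|u_{t_j}[k]|$ for $j\ge3$ is at most

$$
\frac{2M_0}{a^2}\prod_{i=1}^{j-2}s_{t_{i+1}-t_i-1}\le\frac{2M_0}{a^2}\exp\Big((j-2)\,\phi\Big(\frac W{j-2}\Big)\Big).
$$

Fix $N'\in(d/K,N_\beta)$, so that $\phi(N')<0$. For $W$ large, $W/(J-3)\le N'$, and the last expression is at most $M_0/6$ for $j\in\{J-1,J\}$.

A selected component is at least as large as every unselected one. Hence

$$
\|e_{t_{J-1}}\|_\infty,\ \|e_t\|_\infty\le\epsilon:=M_0/6+3^WG .
$$

*The whole state becomes small.* Let $l$ be a component not selected at time $t$. Let $t'$ be its last selection time in $[t_{J-1},t)$, or $t_{J-1}$ if there is none. Then $|e_{t'}[l]|\le\epsilon$. For $t'<s\le t$, the increments $p_s=e_s[l]-e_{s-1}[l]$ satisfy $p_s=\beta p_{s-1}+ag_s[l]$.

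If $p_t>G$, backward induction gives $p_s\ge p_t$ for all these $s$. Then $p_t\le e_t[l]-e_{t'}[l]\le2\epsilon$. The case $p_t<-G$ is symmetric, and $G\le\epsilon$. So $|p_t|\le2\epsilon$ in every case, and

$$
|u_{t+1}[l]|=|e_t[l]+\beta p_t+ag_{t+1}[l]|\le3\epsilon .
$$

This holds for $d-K$ components. Since $e_{t+1}$ retains the $d-K$ smallest components of $u_{t+1}$, we get $M_{t+1}\le3\epsilon$. This is (24).

Apply (24) repeatedly, starting at time $-1$, and use $M_t\le3M_{t-1}+\|g_t\|_\infty$ between applications. This proves (i) with $\vartheta=2^{-1/(W+1)}$.

### B. A trajectory that does not decay

We use $d'=mK+r\le d$ components, where $m\ge2$ and $0\le r<K$, and keep the others at zero. Put

$$
\gamma=\frac{\phi(d'/K)}{d'/K},\qquad \kappa=\frac{\Delta_m-\gamma}{K}.
$$

Linearity of $\phi$ on $[m,m+1]$ gives

$$
m\gamma-r\kappa=\phi(m),\qquad (m+1)\gamma-(r-K)\kappa=\phi(m+1).\tag{25}
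$$

Label the active components $0,\dots,d'-1$ and schedule them cyclically. For each integer $i=tK+j$ with $0\le j<K$, component $k=i\bmod d'$ is scheduled at time $t$ in *slot* $j$. If $j<K-r$, it is next scheduled $m$ iterations later, in slot $j+r$. Otherwise it is next scheduled $m+1$ iterations later, in slot $j+r-K$.

Set $B_i=(-1)^{\lfloor i/d'\rfloor}\exp(\gamma t-\kappa j)$. Define $u^*_{t+q}[k]=-s_qB_i$ for $q\ge1$, up to and including the next scheduled time of $k$. Let $e_t^*$ be $u^*_t$ with its scheduled components set to zero.

By (25), $B_{i+d'}=-s_{q-1}B_i$, where $q$ is the gap following selection $i$. Hence $e^*_{t-1}[k]=B_i$, and

$$
u_t^*=(1+\beta)e^*_{t-1}-\beta e^*_{t-2}\qquad\text{for all }t.
$$

It remains to check that Top-$K$ follows this schedule. A component last scheduled $q$ iterations before $t$, in slot $j$, has

$$
\log|u_t^*[k]|=\gamma t+\psi(q)-\kappa j,\qquad \psi(q)=\phi(q+1)-\gamma q .
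$$

Call $q$ its age. The scheduled components are those of age $m+1$, which have $j\ge K-r$, and those of age $m$ with $j<K-r$.

For $2\le q\le m$ we have $\psi(q)-\psi(q-1)=\Delta_q-\gamma\ge K\kappa$. If $\kappa>0$, the components of age at most $m$ are therefore strictly ranked in magnitude, older ones first and, within an age, lower slots first. When $r\ge1$, we must also compare age $m+1$, slot $K-1$ with age $m$, slot $K-r$. The scheduled components are thus strictly the largest provided that

$$
\kappa>0,\qquad\text{and, if } r\ge1,\qquad \gamma+(r-1)\kappa<\Delta_{m+1}.\tag{26}
$$

*Case $d/K\ge\lceil N_\beta\rceil$.* Take $m=\lceil N_\beta\rceil\ge3$ and $r=0$. Since $\phi(m-1)<0$, (23) gives $\gamma=\phi(m)/m<\Delta_{m-1}/3<\Delta_m$. So (26) holds.

*Case $\beta\ge0.82$ and $N_\beta\le d/K<3$.* Take $d'=\lceil KN_\beta\rceil$, so that $m=2$ and $1\le r<K$. Let $\nu=\log(1/\beta)$. The choice of $d'$ gives $(r-1)\Delta_2/K<\nu$. Hence

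$$
\gamma=\frac{r\Delta_2/K-\nu}{2+r/K}<\frac{\Delta_2}{2K},
$$

and in particular $\kappa>0$. If $r=1$, then $K\ge2$ and $\gamma<\Delta_2/4<\Delta_3$. If $r\ge2$, then $\gamma<\nu/2$ and $(r-1)\kappa<\nu$. For $\beta\ge0.82$,

$$
\tfrac32\nu<0.30<\log\Big(1+\frac{\beta^2}{1+\beta}\Big)=\Delta_3 .
$$

So (26) holds again.

These two cases cover the hypothesis of (ii). In both, $\gamma\ge0$, with $\gamma>0$ if $KN_\beta$ is not an integer.

### C. Divergence

If $\gamma>0$, choose $g_0,g_1$ so that $u_0=u_0^*$ and $u_1=u_1^*$, and set all later gradients to zero. Then $e_t=e^*_t$, which grows exponentially.

If $\gamma=0$, choose the gradients so that $u_t=tu_t^*$ for all $t\ge0$. Then $e_t=te_t^*$ is unbounded. The gradients are bounded, because $ag_t=(1+\beta)e^*_{t-1}-2\beta e^*_{t-2}$ for $t\ge2$. This proves (ii) and the first part of (iii).

Finally, let $\gamma>0$ and let the gradients be Gaussian. In $u_t^*$, the gap between scheduled and unscheduled magnitudes is a positive constant times $\exp(\gamma t)$.

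With the schedule held fixed, the response at time $t$ to a unit input at time $s$ is $\mathcal O(\exp(\gamma(t-s)))$. Indeed, an active component is scheduled within $m+1$ iterations and is afterwards proportional to its trajectory in $u^*$. The response of an inactive component is bounded. Therefore, if $u_0,u_1$ are within distance $1$ of $\Lambda u_0^*,\Lambda u_1^*$, the scheduled system satisfies

$$
\|u_t-\Lambda u_t^*\|_\infty\le C\exp(\gamma t)\Big(1+\sum_{s\ge2}\exp(-\gamma s)\|g_s\|_\infty\Big),
$$

with $C$ independent of $\Lambda$. The sum is almost surely finite. For a sufficiently large fixed $\Lambda$, with probability at least $1/2$, Top-$K$ then follows the schedule forever and $M_t\to\infty$.

Let $\mathcal E$ be the event that $M_t\to\infty$, and fix $B<\infty$. From any state with $M_t\le B$, the next two quantizer inputs fall in the two neighborhoods above with probability bounded away from zero. Hence $\mathbb P(\mathcal E\mid\mathcal F_t)\ge p_B>0$ whenever $M_t\le B$.

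By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal F_t)\to0$ almost surely outside $\mathcal E$. But outside $\mathcal E$ there is an integer $B$ with $M_t\le B$ infinitely often. Hence $\mathbb P(\mathcal E)=1$. ∎

## Appendix D. Proof of Corollary 2

We use the virtual iterates of [3], [4], [6]. Bars denote averages over workers. Define

$$
\tilde w_t=w_t-\eta\bar e_{t-1}-\frac{\eta\beta}{a}\bar v_{t-1}.
$$

By (1), $\tilde w_{t+1}=\tilde w_t-\eta\bar g_t$. Let $\nabla_t=\nabla f(w_t)$ and $S=\|\nabla\|_T^2$. Smoothness gives

$$
\mathbb Ef(\tilde w_{t+1})\le\mathbb Ef(\tilde w_t)-\eta\,\mathbb E\langle\nabla f(\tilde w_t),\nabla_t\rangle+\frac{L\eta^2}{2}\Big(\mathbb E\|\nabla_t\|^2+\frac{\sigma^2}{n}\Big).
$$

Also $2\langle\nabla f(\tilde w_t),\nabla_t\rangle\ge\|\nabla_t\|^2-L^2\|\tilde w_t-w_t\|^2$. Summing over $t<T$,

$$
(1-L\eta)S\le\frac{2(f(w_0)-f^*)}{\eta}+\frac{L\eta T\sigma^2}{n}+2L^2\eta^2\Big(\|\bar e\|_T^2+\frac{\|\bar v\|_T^2}{a^2}\Big).\tag{27}
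$$

Apply (11) to each worker and use $D^*\le4/\delta$. This gives

$$
\|\bar e\|_T^2\le2D^*T\sigma^2+512\,S/\delta^2 .
$$

Splitting the momentum into its responses to $\nabla$ and to the averaged noise gives

$$
\|\bar v\|_T^2\le2S+2aT\sigma^2/n .
$$

Substitute both bounds into (27). By the step size condition,

$$
L\eta+\frac{1024L^2\eta^2}{\delta^2}+\frac{4L^2\eta^2}{a^2}\le\frac12,\qquad \frac{4L^2\eta^2}{a}\le\frac{L\eta}{2}.
$$

Therefore

$$
\frac S2\le\frac{2(f(w_0)-f^*)}{\eta}+\frac{3L\eta T\sigma^2}{2n}+4L^2\eta^2D^*T\sigma^2 .
$$

Multiplying by $2/T$ completes the proof. ∎
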